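\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{k-Means Density Estimation Without Conditions on the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse cluster volumes of a balanced, additively weighted Voronoi diagram give a density estimate used in maximum entropy exploration.
It is known to be pointwise consistent if the centers become dense and the weights are Lipschitz with a fixed constant below one, a condition that k-means does not enforce.
For continuous densities on a convex body, we show that no condition on the weights is needed when the centers are the means or geometric medians of their clusters.
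More generally, if every cluster satisfies either a weight condition or an approximate centering condition with constant $\eta<1$, the uniform error is at most $3\omega(Ch/\sqrt{1-\eta})$.
Here $\omega$ is the modulus of continuity of the density, $h$ is the covering radius of the centers, and $C$ depends only on the body.
The scale $h/\sqrt{1-\eta}$ is sharp in every dimension $d\ge2$.
We also show that the centers of balanced k-means diagrams become dense exactly when the largest fraction of them on one $1$-Lipschitz graph tends to zero.
\end{abstract}

\section{Introduction}
Maximum entropy exploration \citep{hazan} rewards an agent for spreading out its state visitation distribution. In a continuous state space, this calls for a density estimate that can be updated as states arrive. \citet{nc} proposed to maintain $k$ clusters by online k-means, with additive weights that push every cluster toward probability $1/k$. The density on a cluster is then estimated by the reciprocal of $k$ times its volume.

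Their Theorem 1 says that this estimate converges pointwise to a continuous density under two geometric assumptions. The centers $\mu_i$ must become dense in the support, and the weights must satisfy $|w_i-w_j|\le\eta|\mu_i-\mu_j|$ for some $\eta<1$ independent of $k$. The authors raise the question of whether these assumptions can be weakened. The second one is particularly awkward. The weights are dictated by the balance requirement, which only guarantees the inequality with $\eta=1$, and for some smooth densities no sequence of diagrams satisfies both assumptions. The theorem also makes no use of the defining property of k-means, that each center is the mean of its cluster.

Here, we show that this property can replace the weight assumption. For continuous densities on a convex body, we prove one uniform, non-asymptotic error bound that covers clusters with Lipschitz weights, clusters centered near their mean and clusters centered near their median (Theorem 1). It follows from a geometric estimate: where the density is comparable to a positive constant, the clusters of a k-means diagram are no larger than a constant times the covering radius, whatever the weights are (Theorem 2). We show that the error bound is attained up to constants for $d\ge2$ (Theorem 3). For balanced k-means diagrams, we then replace denseness by an equivalent condition that involves the centers alone (Theorem 4). Applications to entropy, optimal k-medians and independent samples follow.

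\section{Related work}
Density estimation from k-means clusters goes back to \citet{wong} in one dimension, and \citet{miller} proposed entropy estimates from Voronoi cells. To our knowledge, the theorem of \citet{nc} is the strongest earlier result on the estimate studied here. \citet{ln} proved general $L^1$ consistency theorems for data-dependent histograms, with shrinking of the cells as a hypothesis. \citet{pol} proved weak convergence of a Voronoi density estimate with independent random centers and no weights. Without weights, dense centers trivially give small cells. With weights, the size of the cells is the whole difficulty.

Balanced additively weighted diagrams solve semi-discrete optimal transport problems with cost $|x-y|$ \citep{hartmann}, so a bound on cluster size is a bound on the largest displacement. Such bounds are available for costs $|x-y|^s$ with $s>1$ \citep{bjr,dmt}, through two-point exchange arguments that degenerate at $s=1$. \citet{cl} bound the cells of globally optimal unweighted quantizers, whereas our bound assumes no minimality. The closest result to Theorem 4 is due to \citet{mss}. For balanced power diagrams with $\delta$-separated centers, they show that the empirical measure of the cell means converges in Wasserstein distance if $k\delta^{d-1}\to\infty$, and that this threshold is sharp. We reach the same threshold for additively weighted diagrams, whose cells need not be convex, and obtain uniform convergence of the density.

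Our proofs borrow three classical ideas. A transport potential is nearly affine beside a long transport ray \citep{eg,cfm}. Our iteration over scales is modeled on nondegeneracy estimates for free boundaries \citep{ac}. The cone argument for Theorem 4 adapts the one used for points with two nearest neighbors in a closed set \citep{erdos}.

\section{Background}
\paragraph{Setting.} Let $\cS\subset\R^d$ be compact and convex, with diameter $\Delta>0$, and let it contain an open ball $B(o,\Delta/\sigma)$, so that $\sigma\ge2$. Let $m$ be Lebesgue measure and $P$ a probability measure on $\cS$ with density $p$ and support $\cX$. The support need not be convex or connected. In particular, every continuous, compactly supported density on $\R^d$ is allowed, with $\cS$ a large ball.

\paragraph{Voronoi diagrams.} Distinct centers $\mu_1,\dots,\mu_k\in\cS$ and weights $w_1,\dots,w_k\in\R$ define
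\[
u_i(x)=|x-\mu_i|-w_i,\qquad u=\min_i u_i,\qquad \Omega_i=\{x\in\R^d:u_i(x)=u(x)\}.
\]
Assigning each $x\in\cX$ to the first $i$ with $x\in\Omega_i$ partitions $\cX$ into clusters $c_i$. We call this a \emph{diagram} if all $P(c_i)>0$, and a \emph{balanced} diagram if all $P(c_i)=1/k$. Its covering radius and density estimate are
\[
h=\max_{x\in\cX}\min_i|x-\mu_i|,\qquad \hat p(x)=\frac{P(c_i)}{m(c_i)}\quad\text{for }x\in c_i .
\]
For a balanced diagram, $\hat p=1/(km(c_i))$ on $c_i$.

\paragraph{Rays.} Let $U$ be the minimum of any nonempty subfamily of the $u_j$. It is $1$-Lipschitz. If $u_j$ attains this minimum at $x$, it does so on the whole segment $[\mu_j,x]$, because $U(y)\ge U(x)-|x-y|=u_j(y)$ for $y$ on that segment. We call the segment a \emph{ray} of $U$. For almost every $x$, the gradient $\nabla U(x)$ is the unit direction of the ray ending at $x$.

\paragraph{k-Means and k-medians.} Let $Y_j=X-\mu_j$, where $X$ has law $P(\,\cdot\mid c_j)$. We speak of a \emph{k-means diagram} if $\E Y_j=0$ for all $j$. We speak of a \emph{k-medians diagram} if $\E[Y_j/|Y_j|]=0$ for all $j$, so that each center is a geometric median of its cluster. Balanced k-means diagrams are the states in which the center and weight updates of \citet{nc} have mean zero under $P$.

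\section{Approach}
We first bound the error in terms of the covering radius, and then determine when the covering radius tends to zero. All proofs are in the appendix.

\subsection{Density estimation with unrestricted weights}
A single definition covers the earlier assumption and the two kinds of centering:

\paragraph{Definition 1.} Let $0\le\eta<1$. A diagram is \emph{$\eta$-admissible} if every cluster $c_j$ satisfies at least one of
\begin{align}
w_i-w_j&\le\eta|\mu_i-\mu_j|\quad\text{for all }i, \tag{W}\\
|\E Y_j|&\le\eta\,\E|Y_j|, \tag{Mean}\\
\big|\E[Y_j/|Y_j|]\big|&\le\eta. \tag{Med}
\end{align}
Every k-means diagram and every k-medians diagram is $0$-admissible, regardless of its weights. Our main result is the following.

\paragraph{Theorem 1.} Let $p$ be continuous on $\cS$, and let $\omega(r)=\sup\{|p(x)-p(y)|:x,y\in\cS,\ |x-y|\le r\}$. There is a constant $C=C(d,\sigma)$ such that every $\eta$-admissible diagram satisfies
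\begin{equation}\label{eq:main}
\sup_{x\in\cX}|\hat p(x)-p(x)|\le3\,\omega\Big(\frac{Ch}{\sqrt{1-\eta}}\Big).
\end{equation}
Hence $1/(km(c_i))$ converges uniformly to $p$ along any sequence of balanced $\eta_k$-admissible diagrams with $h_k^2=o(1-\eta_k)$. For balanced k-means or k-medians diagrams, $h_k\to0$ suffices.

\medskip\noindent
(Proof in Appendix \ref{prf:1}.) In our setting of a convex $\cS$, the theorem of \citet{nc} is the pointwise statement for fixed $\eta$ when all clusters satisfy (W). Even for such clusters, their argument controls the cluster size only by a multiple of $h/(1-\eta)$. The bound \eqref{eq:main} needs no lower bound on $p$. It comes from a local estimate that uses neither balance nor continuity:

\paragraph{Theorem 2.} For every $\Lambda\ge1$ there is $A=A(d,\sigma,\Lambda)$ with the following property. Take an $\eta$-admissible diagram, a point $x_*\in c_i$, and $\ell=Ah/\sqrt{1-\eta}$. If $a\le p\le\Lambda a$ almost everywhere on $\cS\cap B(x_*,2\ell)$ for some $a>0$, then $c_i\subset B(\mu_i,\ell)$.

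\medskip\noindent
(Proof in Appendix \ref{prf:2}.) The idea is that beside a long ray with direction $e$, the function $u$ increases at almost unit rate along $e$. A centered cluster must also have rays in other directions, and these slow the increase. Only little mass can therefore belong to centers near the long ray. This estimate improves as we zoom in, until it rules out even one nearby center.

\subsection{Sharpness}
The condition $h_k^2=o(1-\eta_k)$ cannot be relaxed, even for smooth densities and centers on a regular grid:

\paragraph{Theorem 3.} Let $d\ge2$ and $\cS=[0,1]^d$. There are $c,C,\lambda_0>0$, depending only on $d$, such that for each $\lambda\in(0,\lambda_0]$ there is a smooth, $C\lambda$-Lipschitz density $\frac12\le p\le2$ with the following property. For every integer $n\ge1/\lambda$, some balanced diagram with $k=n^d$ and $h=\sqrt d/(2n)$ satisfies all of (W), (Mean) and (Med) in every cluster with $1-\eta=c/(n\lambda)^2$, and yet
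\[
\int_\cS|\hat p-p|\,\mathrm{d}m\ge c\lambda^2 .
\]
(Proof in Appendix \ref{prf:3}.) Here $h/\sqrt{1-\eta}$ is a constant multiple of $\lambda$, so both sides of \eqref{eq:main} have order $\lambda^2$. Letting $n\to\infty$ shows that keeping $h/\sqrt{1-\eta}$ below a small constant does not give consistency. In particular, the weight assumption cannot be dropped for general balanced diagrams.

\subsection{Denseness of the centers}
Denseness can fail for k-means. Let $p(x)=q(x_1)$ be continuous and nonconstant on $[0,1]^d$, with $d\ge2$. Cut the cube into $k=n^{d-1}$ congruent columns parallel to the first axis, and place the centers at their means, with equal weights. This is a balanced k-means diagram with $\hat p\equiv1$; compare \citet[Remarks 2 and 4]{mss}. Its centers lie on a hyperplane, and every failure of denseness is of a similar kind. By a \emph{$1$-Lipschitz graph} we mean the graph of a $1$-Lipschitz real function over some hyperplane of $\R^d$.

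\paragraph{Theorem 4.} Let $p$ be continuous on $\cS$ and fix $\eta<1$. Consider a sequence of diagrams with $k\to\infty$ in which all clusters satisfy (Mean) and $\frac1{2k}\le P(c_j)\le\frac2k$. Let $g_k$ be the largest number of centers on one $1$-Lipschitz graph. Then
\[
h_k\to0\quad\Longleftrightarrow\quad g_k/k\to0,
\]
and in that case $\hat p\to p$ uniformly on $\cX$. This happens in particular if the least distance $\delta_k$ between two centers satisfies $k\delta_k^{d-1}\to\infty$.

\medskip\noindent
(Proof in Appendix \ref{prf:4}.) The criterion refers neither to the weights nor to the unknown support. The columns above have $k\delta_k^{d-1}=1$, so the separation threshold is sharp.

\subsection{Entropy, k-medians and samples}
In this subsection, $p$ is continuous on $\cS$. The proofs are in Appendix \ref{prf:cor}. The entropy objective of \citet{nc} starts by replacing $H(p)=-\int p\log p$ with $\hat H=\log k+\frac1k\sum_i\log m(c_i)$. We can bound the error of that step:

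\paragraph{Corollary 1.} For a balanced $\eta$-admissible diagram, let $\mathcal E$ be the right side of \eqref{eq:main}. Then $0\le\hat H-H(p)\le2m(\cX)\mathcal E$. If $p\ge a>0$ on $\cX$, then also $\hat H-H(p)\le\mathcal E^2/a^2$.

\medskip\noindent
Suppose that $\cX$ is the union of two disjoint compact sets of irrational probability. Every balanced diagram then has a cluster meeting both sets. The assumptions of \citet{nc} force all diameters to zero, so they cannot hold. Ours can be met for every continuous density:

\paragraph{Corollary 2.} Let $d\ge2$. For each $k$, let $\mu_1,\dots,\mu_k\in\cS$ minimize the Wasserstein distance $W_1(P,\frac1k\sum_i\delta_{\mu_i})$. These points are the centers of a balanced k-medians diagram, and $h_k\to0$. Consequently $\hat p\to p$ uniformly on $\cX$ and $\hat H\to H(p)$.

\medskip\noindent
For $d=1$, the quantile intervals with their means serve the same purpose. Finally, the slack in (Mean) absorbs sampling error:

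\paragraph{Corollary 3.} Let $X_1,X_2,\dots$ be independent with law $P$, and let $k=k_n\to\infty$ with $k^{2+2/d}\log n=o(n)$. Choose centers and weights from $X_1,\dots,X_n$ in any way. Suppose that almost surely, uniformly in $i$, cluster $c_i$ contains $(1+o(1))n/k$ sample points and $\mu_i$ is within $o(k^{-1/d})$ of their average. If almost surely $h_k\to0$ or $g_k/k\to0$, then almost surely
\[
\max_i\sup_{x\in c_i}\Big|\frac1{km(c_i)}-p(x)\Big|\to0 .
\]

\section{Discussion and conclusion}
For continuous densities on a convex body, balanced k-means diagrams give a uniformly consistent estimate unless, along a subsequence, a fixed fraction of the centers lies on a Lipschitz hypersurface. The weights play no role in this statement. When the centers are not tied to their clusters, the weights do matter, and $h_k^2=o(1-\eta_k)$ is the best condition of its form for $d\ge2$.

Several questions remain. We do not prove that online k-means converges, or that exact balanced k-means diagrams exist for every density when $d\ge2$; our general existence result concerns medians. Our rates are in terms of $h$ rather than $k$, and our constants grow quickly with $d$. Corollary 3 assumes independent samples, so correlated agent trajectories need a further argument.

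\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem 1}\label{prf:1}
We use Theorem 2 with $\Lambda=2$ and put $\omega_0=\omega(2\ell)$. Suppose that $p(x_*)>3\omega_0$ for some $x_*\in c_i$. With $a=p(x_*)-\omega_0>2\omega_0$, we have $a\le p\le2a$ on $\cS\cap B(x_*,2\ell)$, so Theorem 2 applies. Thus, for every $i$,
\begin{equation}\label{eq:dich}
c_i\subset B(\mu_i,\ell)\qquad\text{or}\qquad p\le3\omega_0\text{ on }c_i .
\end{equation}
In either case the oscillation of $p$ on $c_i$ is at most $3\omega_0$. Since $\hat p$ is the average of $p$ on $c_i$, \eqref{eq:main} follows with $C=2A(d,\sigma,2)$. $\square$

\subsection{Proof of Theorem 2}\label{prf:2}
Put
\[
\eps=\sqrt{1-\eta},\qquad R=h/\eps=\ell/A,\qquad \kappa=36\sigma^2/A .
\]
We fix $A$ at the end. For now we require $\kappa<1/4$, which implies $A\ge12\sigma$.

Suppose that $c_i\not\subset B(\mu_i,\ell)$. Then some ray from $\mu_i$ contains a segment $[y_0,y_1]\subset\cS$ of length $\ell$ whose midpoint $\bar y$ satisfies $|\bar y-x_*|\le3\ell/2$. Indeed, if $|x_*-\mu_i|\ge\ell$, take the end of the ray to $x_*$. Otherwise, take the beginning of a ray to a point of $c_i\setminus B(\mu_i,\ell)$. Let $e=(y_1-y_0)/\ell$ be the direction of this ray.

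\paragraph{Notation.} Write $y^\perp$ for the component of $y$ orthogonal to $e$, and define
\[
\|y\|=\max\{|e\cdot y|,\ |y^\perp|/\eps\},\qquad D(y)=|y|-e\cdot y,\qquad \psi(x)=e\cdot x-u(x).
\]
We have $|y|\le\sqrt2\|y\|$, and $D(tv)=\frac t2|v-e|^2$ for a unit vector $v$ and $t\ge0$. The identity $|y^\perp|^2=D(y)(|y|+e\cdot y)$ gives
\begin{equation}\label{eq:D}
\|y\|\le|y|+\frac{D(y)}{\eps^2},\qquad\qquad D(y)\le\frac{|y^\perp|^2}{2\,e\cdot y}\quad\text{if }e\cdot y>0 .
\end{equation}
Since $u$ is $1$-Lipschitz,
\begin{equation}\label{eq:psi}
\psi(x)-\psi(x+y)\le D(y),\qquad\text{with equality if }x=\mu_j\text{ and }x+y\in\Omega_j .
\end{equation}
A unit vector $v$ with $|v-e|=\beta\eps$ has $\|v\|\le\max\{1,\beta\}$.

\paragraph{A center beside the ray.} Let $\tau=2\sigma h/\Delta$. Since $\ell\le\Delta$, we have $\tau\le2\sigma/A\le1/6$. Put $z_0=(1-\tau)\bar y+\tau o$, so that $|z_0-\bar y|\le2\sigma h$. By convexity,
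\[
\cS\supset(1-\tau)[y_0,y_1]+\tau B(o,\Delta/\sigma)\supset z_0+[-R,R]e+B(0,2h).
\]
The point $z_0$ is interior to $\cS\cap B(x_*,2\ell)$, so it lies in $\cX$. Hence there is a center $z$ with $|z-z_0|\le h$. Define the cylinders $Q_r(x)=\{x':\|x'-x\|<r\}$, and abbreviate $Q_r=Q_r(z)$.

Then $Q_R\subset\cS$, and every $x\in Q_R$ satisfies $\|x-\bar y\|\le(2\sigma+2)R\le3\sigma R\le\ell/4$. It follows that $Q_R\subset B(x_*,2\ell)$. Thus $a\le p\le\Lambda a$ almost everywhere on $Q_R$, and $Q_R\subset\cX$. It also follows that
\begin{equation}\label{eq:far}
|x-\mu_i|\ge\ell/4\ge R\qquad\text{for }x\in Q_R .
\end{equation}

By \eqref{eq:D}, both $D(x-y_0)$ and $D(y_1-x)$ are at most $2(3\sigma h)^2/\ell=\frac12\kappa\eps^2R$ on $Q_R$. Let $L(x)=u(y_0)+e\cdot(x-y_0)$. The inequalities $u(x)\ge u(y_1)-|y_1-x|$ and $u_i(x)\le u(y_0)+|x-y_0|$ give
\begin{equation}\label{eq:sandwich}
L-\tfrac12\kappa\eps^2R\le u\le u_i\le L+\tfrac12\kappa\eps^2R\qquad\text{on }Q_R .
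\end{equation}
If $\mu_j\in Q_R$, then $u(\mu_j)=-w_j$, so \eqref{eq:sandwich} and \eqref{eq:far} yield
\[
w_i-w_j\ge|\mu_i-\mu_j|-\kappa\eps^2R>\eta|\mu_i-\mu_j| .
\]
So (W) fails for $j$. Every cluster with center in $Q_R$ therefore satisfies (Mean) or (Med).

\paragraph{Flat scales.} For $0<r\le R$, we compare $u$ with the function obtained by deleting the centers in $Q_r$. Define
\[
U_r=\min_{j:\,\mu_j\notin Q_r}u_j,\qquad G_r=U_r-u\ge0,\qquad M(r)=\frac1{a\,m(Q_r)}\sum_{j:\,\mu_j\in Q_r}P(c_j).
\]
By \eqref{eq:far}, $u\le U_r\le u_i$. A point of $Q_r$ with $G_r>0$ belongs to a cluster with center in $Q_r$, so
\begin{equation}\label{eq:supp}
m(Q_r\cap\{G_r>0\})\le\min\{1,M(r)\}\,m(Q_r).
\end{equation}
Call $r$ \emph{$(\theta,\gamma)$-flat} if
\[
|\nabla U_r-e|\le\theta\eps\ \text{ a.e.\ on }Q_{r/2}\qquad\text{and}\qquad G_r\le\gamma\eps^2r\ \text{ on }Q_{r/4}.
\]

The scale $R$ is $(2\sqrt\kappa,\kappa)$-flat. The bound on $G_R$ is immediate from \eqref{eq:sandwich}. For the gradient, take a ray of $U_R$ ending at $x\in Q_{R/2}$, with direction $v$ and $|v-e|=\beta\eps$. It starts outside $Q_R$, so it contains a point $y\in Q_R$ with $\|x-y\|=R/2$. By \eqref{eq:sandwich},
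\[
\frac{\beta^2\eps^2}2\cdot\frac R{2\max\{1,\beta\}}\le D(x-y)=(U_R-L)(x)-(U_R-L)(y)\le\kappa\eps^2R .
\]
As $\kappa<1/4$, this forces $\beta<1$ and then $\beta\le2\sqrt\kappa$.

\paragraph{Lemma 1.} There is $K=K(d,\Lambda)$ with the following property. Let $r\le R$ be $(\theta,\gamma)$-flat, with $\theta\le10^{-2}$ and $\gamma\le10^{-4}$. Put $r'=r/64$ and $\theta'=\theta+16\sqrt\gamma$. Then
\begin{equation}\label{eq:decay}
M(r')\le K(\gamma+\theta^2)\min\{1,M(r)\}.
\end{equation}
Moreover, if $M(r')<4^{-d-1}$, then $r'$ is $(\theta',16M(r')^{1/d})$-flat.

\medskip\noindent
Proof. Write $U=U_r$, $G=G_r$ and $\Psi(x)=e\cdot x-U(x)$, so that $\psi=\Psi+G$. Note that $\theta'<1/5$. Since $|\nabla U|=1$ almost everywhere, $\partial_e\Psi=\frac12|\nabla U-e|^2$. Hence, on $Q_{r/2}$,
\begin{equation}\label{eq:Psi}
0\le\partial_e\Psi\le\tfrac12\theta^2\eps^2\ \text{ a.e.},\qquad|\Psi(x)-\Psi(y)|\le2\theta\eps^2\|x-y\| .
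\end{equation}

\emph{Step 1: long rays are aligned with $e$.} Let $V$ be a function with $u\le V\le U$. Let $x,y\in Q_{r/4}$ satisfy $\|x-y\|=r/128$ and $V(x)-V(y)=|x-y|$. We claim that $v=(x-y)/|x-y|$ satisfies $|v-e|\le\theta'\eps$.

Write $|v-e|=\beta\eps$ and assume $\beta>\theta$. Then $v\cdot\nabla U=1-\frac12|v-\nabla U|^2\le1-\frac12(\beta-\theta)^2\eps^2$ almost everywhere on the convex set $Q_{r/2}$. Therefore
\[
\big(1-\tfrac12(\beta-\theta)^2\eps^2\big)|x-y|\ge U(x)-U(y)\ge V(x)-V(y)-G(y)\ge|x-y|-\gamma\eps^2r .
\]
Since $|x-y|\ge r/(128\max\{1,\beta\})$, we get $(\beta-\theta)^2\le256\gamma\max\{1,\beta\}$. If $\beta\ge1$, this gives $\beta^2/4\le256\gamma\beta$, which is impossible. So $\beta\le\theta'$, as claimed.

\emph{Step 2: the deleted centers slow $u$ very little.} Let $f=\partial_e\psi\ge0$ and $F=f\,\mathbf 1_{\{G>0\}}$. Since $\nabla G=0$ almost everywhere on $\{G=0\}$, \eqref{eq:Psi} gives, almost everywhere on $Q_{r/2}$,
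\begin{equation}\label{eq:fF}
f\le F+\tfrac12\theta^2\eps^2,\qquad F\le\partial_eG+\tfrac12\theta^2\eps^2\,\mathbf 1_{\{G>0\}} .
\end{equation}
The cutoff $\chi(x)=\min\{1,(2-8\|x-z\|/r)_+\}$ equals $1$ on $Q_{r/8}$, vanishes outside $Q_{r/4}$ and has $|\partial_e\chi|\le8/r$. Multiply the second inequality by $\chi$, integrate by parts, and use $G\le\gamma\eps^2r$ and \eqref{eq:supp}. This gives
\begin{equation}\label{eq:upper}
I:=\int_{Q_{r/8}}F\,\mathrm{d}m\le(8\gamma+\theta^2)\,\eps^2\min\{1,M(r)\}\,m(Q_r).
\end{equation}

\emph{Step 3: clusters satisfying} (Med). Let $\mu_j\in Q_{r'}$ satisfy (Med). For almost every $x\in c_j$, we have $f(x)=1-e\cdot v=\frac12|v-e|^2$, where $v$ is the direction of $x-\mu_j$. Thus $\int_{c_j}f\,\mathrm{d}P\ge\eps^2P(c_j)$.

If $x\notin Q_{r/8}$, Step 1 with $V=u$ applies to the beginning of the ray $[\mu_j,x]$, and gives $f(x)\le\frac12\eps^2$. On $Q_{r/8}$ we have $f\le F+\frac12\eps^2$. Hence $\frac12\eps^2P(c_j)\le\Lambda a\int_{c_j\cap Q_{r/8}}F\,\mathrm{d}m$. These clusters therefore have total probability at most $2\Lambda a\,\eps^{-2}I$.

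\emph{Step 4: clusters satisfying} (Mean). Let $\mu_j\in Q_{r'}$ satisfy (Mean), and put $T=\E\|Y_j\|>0$. We have $\E D(Y_j)\ge\eps^2\E|Y_j|$, so \eqref{eq:D} gives $\E D(Y_j)\ge\frac12\eps^2T$. Thus $D(Y_j)-\frac14\eps^2(\|Y_j\|+T)$ has nonnegative mean, and there is $y\in c_j-\mu_j$ with
\[
D(y)\ge\tfrac14\eps^2t,\qquad\text{where } t=\|y\|+T .
\]

We first show that $t$ is small. If $\|y\|\ge r/128$, Step 1 gives $D(y)\le\frac12\theta'^2\eps^2|y|<\frac14\eps^2t$, a contradiction. So $\mu_j+y\in Q_{r/4}$. By \eqref{eq:psi} and \eqref{eq:Psi},
\[
\tfrac14\eps^2t\le\psi(\mu_j)-\psi(\mu_j+y)\le2\theta\eps^2t+\gamma\eps^2r .
\]
Hence $t\le5\gamma r$, and $B_j=Q_{25t}(\mu_j)$ is contained in $Q_{r/8}$. Since $t\ge T$, Markov's inequality gives $P(c_j)\le2P(c_j\cap B_j)$.

Next we show that $F$ is large on average in $B_j$. For $\xi\perp e$ with $|\xi|<\eps t$, let $x^\pm=\mu_j+\xi\pm25te$. By \eqref{eq:psi} and \eqref{eq:D},
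\begin{align*}
\psi(\mu_j)-\psi(x^+)&\le D(\xi+25te)\le\eps^2t/50,\\
\psi(x^-)-\psi(\mu_j+y)&\le D(y-\xi+25te)\le\eps^2t/12 .
\end{align*}
Consequently $\psi(x^+)-\psi(x^-)\ge(\frac14-\frac1{50}-\frac1{12})\eps^2t$. By \eqref{eq:fF}, for almost every $\xi$ the integral of $F$ along $[x^-,x^+]$ is at least this amount minus $25\theta^2\eps^2t$, and so at least $\eps^2t/8$. The set of such $\xi$ has $(d-1)$-dimensional measure $m(Q_t)/(2t)$. Therefore
\[
\int_{B_j}F\,\mathrm{d}m\ge\frac{\eps^2m(Q_t)}{16}=\frac{\eps^2m(B_j)}{16\cdot25^d}.
\]

The $B_j$ are finitely many balls of one norm. By Vitali's covering lemma, a disjoint subfamily has total volume at least $3^{-d}m(\bigcup_jB_j)$. Since the clusters are disjoint, those considered in this step satisfy
\[
\sum_jP(c_j)\le2\Lambda a\,m\Big(\bigcup_jB_j\Big)\le32\cdot75^d\Lambda a\,\eps^{-2}I .
\]
Together with Step 3, \eqref{eq:upper} and $m(Q_r)=64^dm(Q_{r'})$, this proves \eqref{eq:decay}.

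\emph{Step 5: flatness at scale $r'$.} We have $u\le U_{r'}\le U$. A ray of $U_{r'}$ ending at $x\in Q_{r'/2}$ starts outside $Q_{r'}$, so it contains a point $y\in Q_{r'}$ with $\|x-y\|=r'/2=r/128$. Step 1 gives $|\nabla U_{r'}-e|\le\theta'\eps$ almost everywhere on $Q_{r'/2}$. In particular, \eqref{eq:Psi} holds there for $\psi-G_{r'}$, with $\theta'$ in place of $\theta$.

Now let $x\in Q_{r'/4}$ with $g=G_{r'}(x)>0$, and put $t=\min\{g/(4\eps^2),r'/4\}$. If $t/2<e\cdot y<t$ and $|y^\perp|<\eps t$, then $x+y\in Q_{r'/2}$ and
\[
G_{r'}(x+y)\ge g-D(y)-2\theta'\eps^2t\ge g-3\eps^2t>0 .
\]
These $y$ fill a set of volume $m(Q_t)/4$, so \eqref{eq:supp} gives $(t/r')^d\le4M(r')$. If $M(r')<4^{-d-1}$, then $t<r'/4$, and so $g=4\eps^2t\le16M(r')^{1/d}\eps^2r'$. This proves the lemma. $\square$

\paragraph{Iteration.} Fix $\delta\in(0,10^{-2}]$ with $4K\delta^2\le1$. Let $r_n=64^{-n}R$, $\gamma_0=\kappa$ and $\theta_0=2\sqrt\kappa$. For $n\ge1$, let
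\[
M_n=5K\kappa\,2^{1-n},\qquad\gamma_n=16M_n^{1/d},\qquad\theta_n=\theta_{n-1}+16\sqrt{\gamma_{n-1}} .
\]
The series $\sum_{n\ge1}\sqrt{\gamma_n}$ is geometric, so all three sequences tend to zero uniformly in $n$ as $\kappa\to0$. Choose $A=A(d,\sigma,\Lambda)$ so large that $\theta_n\le\delta$, $\gamma_n\le\delta^2$ and $M_n<4^{-d-1}$ for all $n$.

The scale $r_0$ is $(\theta_0,\gamma_0)$-flat. Lemma 1 shows that $M(r_1)\le5K\kappa=M_1$ and that $r_1$ is $(\theta_1,\gamma_1)$-flat. Since $K(\gamma_n+\theta_n^2)\le\frac12$, induction shows that $M(r_n)\le M_n$ and that $r_n$ is $(\theta_n,\gamma_n)$-flat for all $n\ge1$. Thus $M(r_n)\to0$.

But $z$ is the center of a cluster of positive probability, so $M(r)\to\infty$ as $r\to0$. This contradiction proves Theorem 2. $\square$

\subsection{Proof of Theorem 3}\label{prf:3}
Constants $c,C$ depend only on $d$ and may change from line to line, and $\lambda$ is small. Fix a nonzero smooth function $\phi$ on $\R$ supported in $[\frac14,\frac34]$. Put
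\[
\Phi(t)=t+\lambda\phi(t),\qquad q=\Phi',\qquad p(x)=q(x_1).
\]
The centers are the midpoints of the $n^d$ grid cubes of side $1/n$, so $h=\sqrt d/(2n)$. Weights will depend only on the first coordinate of the center. Up to null sets, each cluster then stays in its own column of cubes parallel to the first axis.

Within a column, let $\rho\le\sqrt{d-1}/2$ be $n$ times the distance to the column's axis. Let $\langle\cdot\rangle$ denote the uniform average over a cross-section. The law of $\rho$ under this average does not depend on $n$.

\paragraph{Boundaries.} Take consecutive centers with first coordinates $t\mp\frac1{2n}$. For $b\in\R$, let the first weight exceed the second by $s/n$, where $s=nb/\sqrt{1+n^2b^2}$. Their common boundary is a sheet of a hyperboloid. Solving for $x_1$ shows that the first center is preferred exactly when $x_1\le t+Z(b,\rho)$, where
\[
Z(b,\rho)=b\sqrt{\rho^2+\nu/4},\qquad\nu=1-s^2=\frac1{1+n^2b^2}.
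\]
Differentiation gives
\begin{equation}\label{eq:Z}
\frac{2\rho^2}{\sqrt d}\le\partial_bZ=\frac{\rho^2+\nu^2/4}{\sqrt{\rho^2+\nu/4}}\le\frac{\sqrt d}2 .
\end{equation}

\paragraph{Balance.} Define $b(t)$ by $\langle\Phi(t+Z(b(t),\rho))\rangle=t$. By \eqref{eq:Z}, the left side has $b$-derivative in $[c,C]$, and it equals $t+\lambda\phi(t)$ at $b=0$. So $b$ is well defined and smooth, with
\[
c\lambda|\phi(t)|\le|b(t)|\le C\lambda|\phi(t)| .
\]
Let $\zeta(t,\rho)=t+Z(b(t),\rho)$. Differentiating the definition of $b$ gives $\langle q(\zeta)(1+b'\partial_bZ)\rangle=1$, so $|b'|\le C\lambda$. Hence $\frac12\le\partial_t\zeta\le2$. Also $\zeta(0,\rho)=0$ and $\zeta(1,\rho)=1$.

Choose the weight difference between centers $j$ and $j+1$ of each column according to $b(j/n)$. If $\zeta(\frac{j-1}n,\rho)<x_1<\zeta(\frac jn,\rho)$, the weighted distances from $x$ decrease up to index $j$ and increase afterwards. Up to null sets, these inequalities therefore describe cluster $j$. Its probability is
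\[
n^{1-d}\big\langle\Phi(\zeta(\tfrac jn,\rho))-\Phi(\zeta(\tfrac{j-1}n,\rho))\big\rangle=n^{-d}.
\]

\paragraph{Admissibility.} Since $|b|\le C\lambda$ and $n\lambda\ge1$, every slope $s$ satisfies $1-|s|\ge\nu/2\ge c/(n\lambda)^2$. This gives (W).

In any cluster, $Y=Y_j$ satisfies $|Y|\le C\lambda$. Its component $Y^\perp$ across the column is symmetric about zero, and has density at least $\frac14$ relative to the uniform law on the cross-section. So $\E|Y^\perp|^2\ge c/n^2$, and both $\E Y$ and $\E[Y/|Y|]$ are parallel to the first axis $e_1$. The inequality $|Y|-|e_1\cdot Y|\ge|Y^\perp|^2/(2|Y|)$ now gives
\[
\E|Y|-|\E Y|\ge\frac c{(n\lambda)^2}\E|Y|,\qquad1-\big|\E[Y/|Y|]\big|\ge\frac c{(n\lambda)^2}.
\]
These are (Mean) and (Med).

\paragraph{Error.} There is a compact interval $J'$ on which neither $\phi$ nor $\phi''$ vanishes, since $\phi$ cannot be affine on a component of $\{\phi\ne0\}$. Let $J$ be its middle half. For $t\in J$ we have $\zeta(t,\rho)\in J'$ and $|b(t)|\ge c\lambda$. If $\rho\le\frac18$ and $\rho'\ge\frac14$, then $|\zeta(t,\rho)-\zeta(t,\rho')|\ge c\lambda$, and so
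\[
|q(\zeta(t,\rho))-q(\zeta(t,\rho'))|\ge c\lambda^2 .
\]
Both ranges of $\rho$ occupy a fixed fraction of the cross-section. For almost every $t$, the estimate $\hat p$ is almost everywhere constant on the surface $x_1=\zeta(t,\rho)$. Hence
\[
\int_\cS|\hat p-p|\,\mathrm{d}m\ge\int_J\big\langle|\hat p-q(\zeta)|\,\partial_t\zeta\big\rangle\,\mathrm{d}t\ge c\lambda^2 .\qquad\square
\]

\subsection{Proof of Theorem 4}\label{prf:4}
Suppose that $h_k\to0$. Uniform convergence follows from Theorem 1. Let $\Gamma$ be a $1$-Lipschitz graph. The points of $\cS$ within distance $\ell$ of $\Gamma$ have volume at most $C_d\Delta^{d-1}\ell$. By \eqref{eq:dich}, the clusters with centers on $\Gamma$ have total probability at most
\[
C_d\Delta^{d-1}\ell\max p+3\omega(2\ell)\,m(\cS).
\]
This tends to zero uniformly in $\Gamma$. Each cluster has probability at least $1/(2k)$, so $g_k/k\to0$.

Conversely, suppose that $h_k\not\to0$. By compactness, along a subsequence some fixed ball $B(x,2r)$ with $x\in\cX$ contains no center. Then
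\[
\sum_jP(c_j)\E|Y_j|\ge rP(B(x,r))=:2t_0>0 .
\]
Each term is at most $2\Delta/k$, so at least $kt_0/(2\Delta)$ indices satisfy $\E|Y_j|\ge t_0$.

Put $\eps=\sqrt{1-\eta}$ and $t=\eps^2t_0/4$. Each such cluster has a ray of length at least $t_0\ge t$. Call its direction $v_j$. By (Mean), $\E[|Y_j|-v_j\cdot Y_j]\ge\eps^2\E|Y_j|$, so some $y\in c_j-\mu_j$ satisfies
\[
|y|-v_j\cdot y\ge\tfrac12\eps^2(|y|+t_0).
\]
This gives a second ray, with length $|y|\ge t$ and a direction $v_j'$ satisfying $|v_j-v_j'|\ge\eps$.

Partition $\cS$ into finitely many sets of diameter at most $\eps t/8$, and the unit sphere into finitely many sets of diameter at most $\eps/8$. These partitions do not depend on $k$. By pigeonhole, there is a set $N$ of at least $ck$ indices whose triples $(\mu_j,v_j,v_j')$ lie in the same three parts, with $c>0$ independent of $k$. Let $v,v'$ be the two directions of one fixed member of $N$.

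Take $i,j\in N$ and put $y=\mu_j-\mu_i$. For a unit vector $e$, we have $|te-y|\le t-e\cdot y+|y|^2/(2t)$. Therefore
\[
u(\mu_j)\ge u(\mu_i+tv_i)-|tv_i-y|\ge u(\mu_i)+v_i\cdot y-\frac{|y|^2}{2t}.
\]
In the same way, $u(\mu_i)\ge u(\mu_j)-v_j'\cdot y-|y|^2/(2t)$. Adding gives $(v_i-v_j')\cdot y\le|y|^2/t\le\eps|y|/8$, and hence $(v-v')\cdot y\le3\eps|y|/8$. Exchanging $i$ and $j$, we conclude that
\[
\Big|\frac{v-v'}{|v-v'|}\cdot(\mu_j-\mu_i)\Big|\le\frac38|\mu_j-\mu_i|\qquad\text{for all }i,j\in N .
\]
These centers form the graph of a $1$-Lipschitz function on a finite subset of $(v-v')^\perp$. The function extends to the whole hyperplane with the same constant. Thus $g_k\ge ck$ along the subsequence.

Finally, $\delta_k$-separated points on a $1$-Lipschitz graph have $\delta_k/\sqrt2$-separated projections. So $g_k\le C_d(\Delta/\delta_k)^{d-1}$, which proves the last statement. $\square$

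\subsection{Proofs of the corollaries}\label{prf:cor}
\paragraph{Corollary 1.} Since $\hat p$ is a probability density on $\cX$ and $\log s\le s-1$,
\[
0\le\hat H-H(p)=\int_\cX p\log\frac p{\hat p}\,\mathrm{d}m\le\int_\cX\frac{(p-\hat p)^2}{\hat p}\,\mathrm{d}m .
\]
The first bound follows from $|p-\hat p|\le\mathcal E$ and $\int_{c_i}|p-\hat p|/\hat p\,\mathrm{d}m\le2m(c_i)$. For the second, use $\hat p\ge a$ and $m(\cX)\le1/a$. $\square$

\paragraph{Corollary 2.} Minimizers exist by compactness. They also minimize over $(\R^d)^k$, since projection onto $\cS$ does not increase distances to points of $\cS$. An optimal plan splits $P$ into measures $P_i$ of mass $1/k$, with $P_i$ sent to $\mu_i$.

Suppose that $\mu_i=\mu_j$ with $i\ne j$. Bisect $P_i+P_j$ by a hyperplane and give one half to each center, which leaves the cost unchanged. One half lies almost everywhere strictly on one side of the parallel hyperplane through $\mu_i$. Moving its center slightly toward that side lowers the cost, a contradiction. So the centers are distinct.

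Kantorovich duality provides weights such that each $P_i$ is concentrated on $\Omega_i$. For $d\ge2$, the set $\Omega_i\cap\Omega_j$ lies in a hyperboloid, a hyperplane or a line, and is null. Hence $P_i=P|_{c_i}$ and the diagram is balanced. The point $\mu_i$ minimizes the differentiable function $y\mapsto\int_{c_i}|x-y|\,\mathrm{d}P(x)$, so $\E[Y_i/|Y_i|]=0$.

The minimal distance tends to zero, by comparison with empirical measures of independent samples. If $h_k\not\to0$, a fixed ball $B(x,2r)$ with $x\in\cX$ would contain no center along a subsequence, and the cost would be at least $rP(B(x,r))>0$. So $h_k\to0$, and Theorem 1 and Corollary 1 apply. $\square$

\paragraph{Corollary 3.} Let $P_n$ be the empirical measure. We use the relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{bbl}. If a class of sets picks out at most $N$ subsets of any $2n$ points, then with probability at least $1-2\delta$ every set $E$ in the class satisfies
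\[
|P_n(E)-P(E)|\le2\sqrt{\max\{P_n(E),P(E)\}\,\frac{\log(4N/\delta)}n}.
\]
The sets $\{x:|x-\mu|-|x-\mu'|\le w\}$, together with their strict versions, form a semialgebraic family that includes all half-spaces. This family has a finite VC dimension $v=v(d)$. Intersections of $\cX$ with at most $k$ of its members therefore have $N\le(2n+1)^{vk}$. They include every possible cluster and its intersection with any half-space.

Take $\delta=n^{-2}$ and apply the Borel--Cantelli lemma. For $E\subset c_i$ in this class, eventually $P_n(E)\le2/k$. Since $k\log n/n=o(1/k)$, the inequality first gives $P(E)\le3/k$. It then gives, almost surely and uniformly in $E$ and $i$,
\[
|P_n(E)-P(E)|=O\big(\sqrt{\log n/n}\big)=o(k^{-1-1/d}).
\]
In particular, $kP(c_i)\to1$ uniformly in $i$.

For a unit vector $e$, integrate this estimate for the sets $c_i\cap\{\pm e\cdot(x-\mu_i)>t\}$ over $0\le t\le\Delta$. Together with the assumption on the sample averages, this shows
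\[
\Big|\int_{c_i}(x-\mu_i)\,\mathrm{d}P\Big|=o(k^{-1-1/d}).
\]
Since $p$ is bounded, every ball of radius $ck^{-1/d}$ has probability at most $1/(4k)$ for a suitable $c>0$. So eventually $\int_{c_i}|x-\mu_i|\,\mathrm{d}P\ge\frac c4k^{-1-1/d}$. Hence, for all large $n$, every cluster satisfies (Mean) with $\eta=\frac12$. Theorem 4 gives $\hat p\to p$ uniformly. The claim follows because $1/(km(c_i))=\hat p/(kP(c_i))$ on $c_i$. $\square$

\end{document}
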